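# Derandomizing Low-Degree Identity Testing on Average if E is Exponentially Hard for Probabilistic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that identity testing for arithmetic circuits of polynomial formal degree can be derandomized in polynomial time on average if $\mathcal E\not\subseteq\mathrm{BPTIME}(2^{\epsilon n})$ for some $\epsilon>0$. For every $k$, one deterministic polynomial-time test errs with probability below $N^{-k}$ on each distribution samplable in time $N^k$, for infinitely many input lengths $N$. If the hardness holds at almost all lengths, so does the conclusion. No bound is placed on the depth or the space of the hard computation.

## 1 Introduction

If $\mathcal E=\mathrm{DTIME}(2^{O(n)})$ requires circuits of exponential size, then $\mathcal{BPP}=\mathcal P$ [IW97]. Much less is known when hardness is assumed only against probabilistic algorithms. Impagliazzo and Wigderson [IW98] obtained subexponential-time simulations of $\mathcal{BPP}$, on samplable inputs and for infinitely many lengths, from $\mathcal{EXP}\ne\mathcal{BPP}$. Köbler, Lindner and Schuler [KLS99] obtained such simulations of $\mathcal{RP}$ from the hardness of learning circuits. One would expect exponential hardness of $\mathcal E$ to give polynomial time. However, the argument of [IW98] composes a time bound with itself and does not reach even quasipolynomial time. Whether this loss can be avoided is a long-standing question; see Trevisan and Vadhan [TV07].

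Faster simulations are known when the hard problem can be solved in small space or small parallel time [TV07, CIS18, CRTY20, CT21, CRT22]. In particular, Chen, Rothblum and Tell [CRT22] derandomize $\mathcal{RP}$ in polynomial time on average from an exponentially hard function with uniform circuits of size $2^{O(n)}$ and depth $2^{o(n)}$. The results specific to polynomial identity testing start from non-uniform lower bounds [KI04, GKSS22], or from hard polynomials computed by uniform arithmetic circuits [AKT25]. Gutfreund and Vadhan [GV08] showed that black-box reductions of limited adaptivity to general distinguishers cannot go beyond $\mathcal{PSPACE}$.

We answer the question for identity testing of circuits of polynomial formal degree, over the integers and over every fixed finite field. Exponential hardness of an *arbitrary* language in $\mathcal E$ gives polynomial-time hitting sets that work on average against samplers of any fixed polynomial running time. Hardness $2^{n^{\gamma}}$ with $\gamma>1/2$ gives quasipolynomial time. These conclusions hold for infinitely many or for almost all lengths, according as the hardness does. The hitting sets also work for low-degree polynomials given by boolean circuits, and for this form of the polynomial-time conclusion we prove that the hypothesis is necessary. The question for all of $\mathcal{RP}$ remains open.

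As in [KLS99], we turn the failure of a hitting set at a single input length into a learning algorithm for a whole family of targets. Their learner needs membership queries. For a sequential computation this is an obstacle, since a query about a late configuration seems to require running the computation up to that point. Our main step is to obtain an *on-line* learner, in the spirit of [Lit88]. From a low-degree polynomial that vanishes on a suitable curve, it predicts each term of a sequence from the preceding ones. The number of terms it cannot predict is bounded independently of the length of the sequence. We apply it to equally spaced snapshots of a computation, verify its predictions, and recurse only into the few intervals where it fails.

The curve resembles the generator of Guo, Kumar, Saptharishi and Solomon [GKSS22]. Solving for one coefficient at a time is familiar from their work and from [Kop15]. Our count of mistakes adapts the classical fact that multiplicities do not increase under blow-ups along an arc (cf. [LJ90]). The verification uses the arithmetization of [BFL91, She92]. The idea of keeping circuits small by learning them anew comes from [IW98], and we use it in the layered form of [CT21].

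## 2 Preliminaries

**Hardness.** A probabilistic algorithm *succeeds* on a language $L$ at length $n$ if it outputs $L(x)$ with probability at least $2/3$ for every $x\in\{0,1\}^n$. We call $L$ *hard for time* $t$ if every probabilistic $O(t(n))$-time algorithm fails at infinitely many lengths, that is, if $L\notin\mathrm{BPTIME}(t)$. We call $L$ *almost everywhere hard* for time $t$ if every such algorithm fails at all but finitely many lengths.

**Identity testing.** Fix a ring $K$, either $\mathbb Z$ or a finite field. Arithmetic circuits over $K$ have binary addition and multiplication gates, and their constants are written in binary. The *formal degree* is $1$ at a leaf, the maximum over the children at an addition gate, and the sum at a multiplication gate.

Let $\mathrm{NZ}$ be the set of strings, of any length $N$, that describe a circuit in the variables $x_1,\dots,x_N$ which has formal degree at most $N$ and computes a nonzero polynomial. This language is in $\mathcal{RP}$. Descriptions may be padded, so all circuits of polynomial formal degree are covered, as are formulas and symbolic determinants.

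Over $\mathbb Z$, induction shows that at a gate of depth $i$ and formal degree $d$, the absolute values of the coefficients sum to at most $2^{(N+i)d}$. Hence a circuit in $\mathrm{NZ}$ of length $N$ remains nonzero modulo all but at most $2N^2$ primes.

**Definition.** A *generator* is a deterministic algorithm that on input $1^N$ prints a set $H_N$ of points with $N$ coordinates. The coordinates are integers if $K=\mathbb Z$, and lie in an extension field of $K$ otherwise. A circuit of length $N$ *escapes* $H_N$ if it is in $\mathrm{NZ}$ and vanishes on $H_N$. The generator is *$k$-secure* if for every probabilistic algorithm $S$ running in time $N^k$, and for almost all $N$,

$$\Pr\big(S(1^N)\text{ escapes }H_N\big)<N^{-k}.$$

It is *weakly $k$-secure* if for every such $S$ this holds for infinitely many $N$.

Evaluating a circuit on $H_N$ gives a deterministic test for $\mathrm{NZ}$ that errs exactly on the escaping circuits.

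**Polynomials.** We write $[s]=\{0,\dots,s-1\}$, and logarithms are to base 2. Degree means total degree unless stated otherwise. A finite field $F$ is given to an algorithm by its tables. By the Schwartz–Zippel lemma, a nonzero polynomial of degree $d$ vanishes on at most a fraction $d/|F|$ of all points. We also use the standard self-corrector and low-degree test.

**Theorem 1** ([BF90, RS96, FS95]). *Let $W$ be sufficiently large and $|F|\ge W^3$. The following tasks can be solved with failure probability at most $\delta$, in time polynomial in $m$, $|F|$, $\log(1/\delta)$ and the size of the given boolean circuit, which may contain oracle gates.*

1. *(Correction.) Given a probabilistic circuit that computes a polynomial $P:F^m\to F$ of degree less than $W$ with error at most $1/(10W)$ on a uniformly random point, construct a deterministic circuit that computes $P$ everywhere.*
2. *(Testing.) Given a deterministic circuit, accept if it computes a polynomial $F^m\to F$ of degree less than $W$, and reject if it differs from each such polynomial on more than a fraction $1/(10W)$ of the points.*

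For the first task one interpolates along a random line, repeats until the error is below $\delta|F|^{-m}$, and fixes the coins at random.

## 3 Derandomization of Identity Testing

The goal of this section is the following result.

**Theorem 2.** *Let $\epsilon>0$, let $\gamma\in(1/2,1]$ be rational, and suppose that some language in $\mathcal E$ is hard for time $2^{\epsilon n^\gamma}$. Then for every $k$ there is a weakly $k$-secure generator with running time*

$$2^{O\left((\log N)^{1/(2\gamma-1)}\right)},$$

*which is polynomial for $\gamma=1$. If the language is almost everywhere hard for this time bound, then the generator is $k$-secure.*

We derive it from a statement that needs no hardness assumption. A nonzero polynomial of degree at most $N$ that vanishes on a suitable set speeds up a computation from $N^{\ell^2}$ steps to $N^{O(\ell)}$ steps.

**Theorem 3.** *There is a constant $c$ such that for every deterministic one-tape machine $M$ there are an integer $N_0$, a deterministic algorithm* Gen *and a probabilistic oracle algorithm* Rec *with the following property. Let $N\ge N_0$, $1\le\ell\le N$ and $h=N^\ell$, and let $F$ be a field with $h^{20}\le|F|\le h^{21}$. Suppose that $M$ halts on $x$ within $h^\ell$ steps and that $|x|,|M(x)|\le h$. Then on input $(x,N,\ell,F)$:*

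1. Gen *prints a set $H\subseteq F^N$ in time $h^{c\ell}$.*
2. *With any oracle $D:F^N\to F$,* Rec *halts in time $h^c$, and with probability at least $1-2^{-h}$ it outputs either $M(x)$ or "?".*
3. *If $D$ is a nonzero polynomial of degree at most $N$ that vanishes on $H$, then* Rec *outputs $M(x)$ with probability at least $1/2$.*

Until the end of the proof of Theorem 3, we fix these parameters and put

$$T=h^\ell,\qquad m=2\ell+2,\qquad W=h^3,\qquad \eta=NW/|F|\le h^{-16}.$$

Note that $m\le4\ell\le4\log h$. We identify $[W]$ with $W$ distinct elements of $F$; exponents and indices remain integers. The exponents in bounds $h^{O(1)}$ are absolute, because constants depending on $M$ are absorbed by the choice of $N_0$. The boolean circuits we construct may have oracle gates for $D$.

**Definition.** For $u\in[W]$ let $\lambda(u)=(1,u,\dots,u^{N-1})\in F^N$. A *sequence* is a list $a=(a_0,\dots,a_{s-1})$ of $s\le W$ polynomials in $F[y]=F[y_1,\dots,y_m]$, each of degree less than $W$. Its *curve* is

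$$G_a(y,z)=\sum_{u<s}a_u(y)\,z^u\,\lambda(u).$$

A polynomial $D\in F[x_1,\dots,x_N]$ *annihilates* $a$ if $D$ is nonzero, has degree at most $N$, and $D(G_a)=0$ in $F[y,z]$.

The first lemma provides the on-line learner.

**Lemma 4.** *There is a probabilistic oracle algorithm* Pred*, running in time $h^{O(1)}$, with the following property. If $D$ annihilates $a=(a_0,\dots,a_{s-1})$, then all but at most $N^2$ indices $u\in[s]$ satisfy*

$$\Pr\Big(\mathrm{Pred}^D\big(a_0(Y),\dots,a_{u-1}(Y)\big)\ne a_u(Y)\Big)\le\eta,$$

*where $Y$ is uniform in $F^m$.*

*Proof.* Let $w=(w_1,\dots,w_N)$ be new variables. Put $g_u=a_u\lambda(u)$ and $G_u=\sum_{v<u}g_vz^v$. For $0\le u\le s$, the polynomial $D(G_u+z^uw)$ is nonzero, since the substitution is an invertible affine map over $F(y,z)$. Divide it by the largest possible power of $z$ and call the result $Q_u(z,w)$; the dependence on $y$ is suppressed. Define

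$$\Psi_u(w)=Q_u(0,w)\ne0.$$

Let $d_u$ be the degree of $\Psi_u$ in $w$, and let $\Phi_u$ be its homogeneous part of degree $d_u$ in $w$.

**Claim 1.** *We have $N\ge d_0\ge\dots\ge d_s\ge1$. If $d_{u+1}=d_u$, then $\Phi_{u+1}=\Phi_u$ and $\Psi_u(w)=\Phi_u(w-g_u)$.*

*Proof.* Clearly $d_0\le N$. Since $D(G_s)=0$, the nonzero polynomial $\Psi_s$ vanishes at $w=0$, so $d_s\ge1$. For $u<s$ write

$$Q_u(z,g_u+w)=\sum_{i,j}z^iR_{i,j}(w),$$

where $R_{i,j}$ is homogeneous of degree $j$ in $w$. Let $\mu$ be the least value of $i+j$ with $R_{i,j}\neq0$. Because $G_{u+1}+z^{u+1}w=G_u+z^u(g_u+zw)$, we have $Q_{u+1}(z,w)=z^{-\mu}Q_u(z,g_u+zw)$. Therefore

$$\Psi_{u+1}(w)=\sum_{j\le\mu}R_{\mu-j,j}(w),\qquad \Psi_u(g_u+w)=\sum_jR_{0,j}(w).$$

It follows that

$$d_{u+1}\le\mu\le\min\{j:R_{0,j}\ne0\}\le d_u.$$

If $d_{u+1}=d_u$, these four numbers coincide. Then $\Psi_u(g_u+w)=R_{0,\mu}(w)$ and $\Phi_{u+1}=R_{0,\mu}$. A translation does not change the part of highest degree, so also $R_{0,\mu}=\Phi_u$. □

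With a further variable $\alpha$, let

$$V_u=\{v\in F^N:\ \Phi_u(w+\alpha v)=\Phi_u(w)\text{ in }F[y,w,\alpha]\}.$$

This is a linear subspace of $F^N$. If it contains the $i$-th unit vector, then substituting $\alpha=-w_i$ shows that $\Phi_u$ does not depend on $w_i$. Since $d_u\ge1$, the subspace is proper. Any $N$ of the vectors $\lambda(0),\dots,\lambda(W-1)$ are linearly independent, so $V_u$ contains at most $N-1$ of them.

Call $u\in[s]$ *regular* if $d_{u+1}=d_u$ and $\lambda(u)\notin V_u$. By the claim, the degree drops at most $N-1$ times, and there are at most $N$ different spaces $V_u$. So at most $(N-1)+N(N-1)<N^2$ indices are not regular. The predictor is as follows.

> On input $b_0,\dots,b_{u-1}\in F$, choose $\omega\in F^N$ uniformly. By interpolation, compute the polynomial
> $$D\Big(\sum_{v<u}b_vz^v\lambda(v)+z^u\big(\alpha\lambda(u)+\xi\omega\big)\Big)\in F[z,\alpha,\xi].$$
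> Let $e(\alpha,\xi)$ be the coefficient of the lowest power of $z$ that occurs. Find a power of $\xi$ whose coefficient in $e$ is a nonconstant polynomial in $\alpha$, and output a root of that polynomial in $F$. If some step is impossible, output $0$.

The degree in each of the three variables is at most $NW<|F|$, and roots can be found by exhaustive search. So the running time is $h^{O(1)}$.

Let $u$ be regular, and write $\Phi_u(w+\alpha\lambda(u))=\sum_i\alpha^if_i(y,w)$. Here $f_i$ is homogeneous of degree $d_u-i$ in $w$ and has total degree at most $NW$. By the claim,

$$\Psi_u\big(\alpha\lambda(u)+\xi w\big)=\sum_{i=0}^{d_u}f_i(y,w)\,\big(\alpha-a_u(y)\big)^i\,\xi^{d_u-i}.\tag{1}$$

Since $\lambda(u)\notin V_u$, some $f_i$ with $i\ge1$ is nonzero. With probability at least $1-\eta$ it is nonzero at $(Y,\omega)$. In this case (1) remains nonzero under the substitution $(y,w)=(Y,\omega)$, and hence becomes the polynomial $e$ computed on input $a_0(Y),\dots,a_{u-1}(Y)$. Some power of $\xi$ has a nonconstant coefficient in $e$, and every such coefficient has $a_u(Y)$ as its only root. □

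Next we obtain exact learning with membership queries. Let $P\in F[y]$ have degree less than $W$. For $\sigma\in[W]^{m-i}$ put $P_\sigma=P(y_1,\dots,y_i,\sigma)$. The *sections* of $P$ are the sequences $(P_{u\sigma})_{u\in[W]}$, where $\sigma$ ranges over the tuples of length less than $m$.

**Lemma 5.** *There are a constant $c_1$ and a probabilistic algorithm, running in time $h^{O(1)}$ with oracles $D$ and $P$, such that the following holds. If $D$ annihilates all sections of $P$, then with probability at least $1-2^{-h}$ the algorithm outputs a circuit of size at most $h^{c_1}$, without gates for $P$, that computes $P$ everywhere.*

*Proof.* We grow a tree of tuples, starting from the empty tuple.

> For each node $\sigma$ of length less than $m$ and each $u\in[W]$, use the oracle $P$ to estimate, within $\eta$, the error probability of Pred at index $u$ of the section belonging to $\sigma$. Make $u\sigma$ a child of $\sigma$ if the estimate exceeds $2\eta$. At each node $\sigma$ of length $m$, store the constant $P_\sigma$.

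Suppose that all estimates are accurate. By Lemma 4, each node has at most $N^2$ children, so there are at most $2N^{2m}\le2h^8$ nodes. We abort if this number is exceeded. By the Chernoff bound, $h^{O(1)}$ samples make all estimates accurate with probability at least $1-2^{-h-1}$.

Given $y\in F^m$, we compute $P_\sigma(y)$ for all nodes $\sigma$, starting with the longest. Let $\sigma$ have length $m-i$, where $i\ge1$. For $u=0,\dots,W-1$ in turn, take $P_{u\sigma}(y)$ from the child $u\sigma$ if it exists, and otherwise apply Pred to the preceding values. Interpolation in $y_i$ then gives $P_\sigma(y)$. At the root we obtain $P(y)$.

This computation can only go wrong if some call to Pred errs on correct arguments. For uniform $y$, each of the indices used has error probability at most $3\eta$. The total error is thus at most

$$2h^8\cdot W\cdot3\eta\le6h^{-5}\le\frac1{10W}.$$

Now apply the correction of Theorem 1 with $\delta=2^{-h-1}$. □

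We call circuits of size at most $h^{c_1}$ *short*. This bound does not depend on how the oracle $P$ is implemented.

We now encode the computation of $M$ on $x$. Its tableau has rows $0,\dots,T$, with the halting configuration repeated. We use a cyclic tape of $h^{\ell+1}$ cells, which is long enough not to affect the computation. The input and the output start at cell $0$. The content of a cell includes the state if the head is there. Contents are encoded by elements of $F$, with $0$ for a blank cell without the head. There is a polynomial $\varphi$, of degree bounded in terms of $M$, that gives the content of cell $\pi$ in row $\tau$ from those of cells $\pi-1,\pi,\pi+1$ in row $\tau-1$.

Writing $\tau$ and $\pi$ with $\ell+1$ digits in base $h$ identifies the pairs $(\tau,\pi)$ with the grid $[h]^m\subseteq F^m$. The *extension* of a function on the grid is the unique polynomial that agrees with it there and has degree less than $h$ in each variable. We need the extensions of the following functions:

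- $A_t$, for $0\le t\le T$, equals the tableau on rows $\tau\le t$ and is $0$ elsewhere.
- $J_t$ is the indicator of $1\le\tau\le t$.
- $\rho_e$, for $e\in\{-1,0,1\}$, maps $(\tau,\pi)$ to $(\tau-1,\pi+e)$ modulo $h^{\ell+1}$. It is extended coordinate by coordinate.

The extensions $A_0$, $J_t$ and $\rho_e$ can be evaluated in time $h^{O(1)}$. Indeed, each underlying function is a linear combination of $O(mh)$ indicators of product sets. For $A_0$ use its support, for $J_t$ split by the digit that decides a comparison, and for a digit of $\rho_e$ split by the corresponding input digit and the position where the carry stops. The indicator of a product set extends to a product of univariate polynomials.

Let $\delta_u$, $u\in[h]$, be the Lagrange basis for $[h]$. Define operators on $F[y]$ by

$$(\Gamma_tA)(y)=A_0(y)+J_t(y)\,\varphi\big(A(\rho_{-1}(y)),A(\rho_0(y)),A(\rho_1(y))\big),$$

$$(\Lambda_jB)(y)=\sum_{u\in[h]}\delta_u(y_j)\,B(y_1,\dots,y_{j-1},u,y_{j+1},\dots,y_m).$$

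Observe that $\Lambda_m\cdots\Lambda_1B$ is the extension of the restriction of $B$ to the grid. For $t'\in\{t,t+1\}$ with $t'\le T$, put

$$B_0^{t',t}=\Gamma_{t'}A_t,\qquad B_j^{t',t}=\Lambda_jB_{j-1}^{t',t}\quad(1\le j\le m).$$

On the grid, $\Gamma_{t'}A_t$ agrees with $A_{t'}$. Hence $B_m^{t',t}=A_{t'}$. All these polynomials have degree at most $2mh+(mh)^2\deg\varphi<W$. We call $(B_0^{t,t},\dots,B_m^{t,t})$ the *certificate for time $t$*.

**Lemma 6.** *There is a probabilistic algorithm that, given $t\le T$ and $m+1$ deterministic circuits, runs in time polynomial in $h$ and their size, and either rejects or outputs $m+1$ circuits. For every oracle $D$, the following hold with probability at least $1-2^{-h}$:*

1. *If it outputs circuits, they compute the certificate for time $t$.*
2. *If the given circuits compute this certificate, it does not reject.*

*Proof.* The certificate satisfies the identities

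$$B_0=\Gamma_tB_m,\qquad B_j=\Lambda_jB_{j-1}\quad(1\le j\le m).\tag{2}$$

It is their only solution. In any solution, $B_m$ has degree less than $h$ in each variable and agrees with $\Gamma_tB_m$ on the grid. Induction on the rows gives $B_m=A_t$, and this determines the other $B_j$.

The algorithm applies the test of Theorem 1 to each circuit, rejects if one of them fails, and otherwise corrects them. Except with the failure probabilities of these steps, the corrected circuits compute polynomials of degree less than $W$. The identities (2) for these polynomials have degree at most $W^2\le|F|/2$. The algorithm checks them at $2h$ random points, outputs the corrected circuits if all checks pass, and rejects otherwise. Using $\delta=2^{-2h}$ in Theorem 1 gives the stated bound. □

*Proof of Theorem 3.* Consider the following sequences:

(a) all sections of all polynomials $B_j^{t',t}$;

(b) for $1\le i\le\ell$, every multiple $t<T$ of $h^i$, and $0\le j\le m$, the sequence $(B_j^{t_u,t_u})_{0\le u\le h}$, where $t_u=t+uh^{i-1}$.

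Gen prints the set $H$ of all points $G_a(y,z)$, where $a$ is one of these sequences, $y\in F^m$ and $z\in F$. There are $h^{O(\ell)}$ sequences, and $|F|^{m+1}=h^{O(\ell)}$. By running $M$ and tabulating all the polynomials, Gen needs time $h^{O(\ell)}$.

We describe Rec under the assumption that $D$ is nonzero, has degree at most $N$, and vanishes on $H$. Each $D(G_a)$ then vanishes everywhere and has degree at most $2NW<|F|$. So $D$ annihilates all sequences in (a) and (b). In particular, Lemma 5 applies to every $B_j^{t',t}$.

Given a short circuit for $A_t$, or the direct evaluation procedure if $t=0$, we can learn short circuits for $B_0^{t',t},\dots,B_m^{t',t}$ one after the other. The queries to each polynomial are answered from its definition, using the circuit for its predecessor. In time $h^{O(1)}$ this gives the certificate for time $0$. Applied to $(t+1,t)$ and then to $(t+1,t+1)$, it turns the certificate for time $t$ into that for time $t+1$. We call this step $\mathrm{Advance}(0,t)$.

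For $1\le i\le\ell$ and a multiple $t<T$ of $h^i$, the procedure $\mathrm{Advance}(i,t)$ receives short circuits for the certificate for time $t$, and returns short circuits for the certificate for time $t+h^i$.

> Let $t_u=t+uh^{i-1}$. For $u=1,\dots,h$, obtain the certificate for time $t_u$ as follows. For each $j$, compose Pred with the short circuits for $B_j^{t_0,t_0},\dots,B_j^{t_{u-1},t_{u-1}}$, and apply the correction of Theorem 1. Pass $t_u$ and the resulting $m+1$ circuits to the algorithm of Lemma 6. If it outputs circuits, use them as oracles in Lemma 5 to learn short ones. If it rejects, call $\mathrm{Advance}(i-1,t_{u-1})$.

Run each correction with $\delta=2^{-h}$, and suppose for the moment that no correction, verification or learning step fails its guarantee. Then every stored certificate is correct and short. Since $\eta\le1/(10W)$, a recursive call at index $u$ occurs only if $u$ is exceptional, in the sense of Lemma 4, for one of the $m+1$ sequences in (b) that belong to $(i,t)$. So each call makes at most $(m+1)N^2\le N^4$ recursive calls.

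It follows that $\mathrm{Advance}(\ell,0)$ leads to at most $2N^{4\ell}=2h^4$ calls in total. Each takes time $h^{O(1)}$ apart from its recursive calls. The probability that one of these $h^{O(1)}$ steps fails is at most $h^{O(1)}2^{-h}<1/4$.

Rec computes the certificate for time $0$, runs $\mathrm{Advance}(\ell,0)$, and submits the result once more to the algorithm of Lemma 6. If that outputs circuits, Rec reads $M(x)$ from row $T$ of the last one. If it rejects, if some step aborts, or if a time limit of $h^c$ is reached, Rec outputs "?". For a suitable absolute constant $c$, the analysis above proves the third assertion. The second follows from the final verification, which is sound for every oracle. □

We can now prove the main theorem.

*Proof of Theorem 2.* Let $L$ be the hard language. Let $M$ be a one-tape machine that decides $L$ within $2^{an}$ steps on all inputs of length at most $n$, for $n\ge1$. For an integer constant $b$ chosen below, put

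$$\nu=\lfloor\log N\rfloor,\qquad \ell=\big\lceil b\,\nu^{(1-\gamma)/(2\gamma-1)}\big\rceil,\qquad h=N^\ell,\qquad n(N)=\lfloor\ell^2\nu/a\rfloor .$$

For large $N$, Theorem 3 applies to every $x$ with $|x|\le n(N)$.

If $K$ is finite, let $\mathcal F_N$ consist of one extension field of $K$ of size between $h^{20}$ and $h^{21}$, found by exhaustive search. If $K=\mathbb Z$, let $\mathcal F_N$ consist of all prime fields of size between $h^{20}$ and $2h^{20}$, with elements represented by integers. In this case there are more than $2N^2$ fields.

Let $H_N$ be the union of the sets $\mathrm{Gen}(x,N,\ell,F)$ over all $x$ with $|x|\le n(N)$ and all $F\in\mathcal F_N$. It can be printed in time $2^{O(\ell^2\nu)}$, which is the bound in the theorem.

A circuit that escapes $H_N$ is nonzero over some $F\in\mathcal F_N$. Over this field it satisfies the third assertion of Theorem 3 for every $x$ with $|x|\le n(N)$.

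Let $S$ be a sampler running in time $N^k$. Call $N$ *bad* if $S(1^N)$ escapes $H_N$ with probability at least $N^{-k}$. Consider the following algorithm for $L$.

> On input $x$ of length $n$, go through all $N$ with $n\le n(N)\le2n$. Draw $4N^k$ samples from $S(1^N)$. For each sample that is a circuit of length $N$, and each $F\in\mathcal F_N$, run $\mathrm{Rec}(x,N,\ell,F)$ with this circuit as the oracle. Output the first answer other than "?", or $0$ if there is none.

For every $N$ considered we have $\ell^2\nu\le3an$. Hence

$$\log h\le2\ell\nu=2(\ell^2\nu)^\gamma\,\ell^{1-2\gamma}\nu^{1-\gamma}\le2(3an)^\gamma\,b^{1-2\gamma}.$$

The running time is polynomial in the largest such $h$, with an exponent depending only on $c$ and $k$. Since $\gamma>1/2$, we can choose $b$, independently of $S$, so that the running time is $O(2^{\epsilon n^\gamma})$.

For a given $N$, the probability that some run of Rec gives a wrong answer is at most $8h^{k+20}2^{-h}$. As $h\ge N$, these bounds are summable over $N$. The least $N$ considered tends to infinity with $n$, so the total probability of a wrong answer from Rec is $o(1)$. If one of the lengths considered is bad, some run returns $L(x)$ with probability at least

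$$1-(1-N^{-k}/2)^{4N^k}\ge1-e^{-2}.$$

Thus the algorithm succeeds at every large $n$ for which it considers a bad length.

If infinitely many $N$ are bad, the algorithm succeeds at infinitely many of the lengths $n(N)$, and $L$ is not almost everywhere hard. Moreover, $n(N)$ is nondecreasing and unbounded, and $n(N+1)\le2n(N)$ for large $N$. So for every large $n$ at least one $N$ is considered. If almost all $N$ are bad, the algorithm therefore succeeds at almost all lengths, and $L$ is not hard. □

The case $\gamma=1$ gives an unconditional alternative.

**Corollary 7.** *Either $\mathcal E\subseteq\mathrm{BPTIME}(2^{\epsilon n})$ for all $\epsilon>0$, or for every $k$ there is a deterministic polynomial-time algorithm with the following property. On each distribution samplable in time $N^k$, it disagrees with $\mathrm{NZ}$ with probability below $N^{-k}$ for infinitely many lengths $N$.*

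Rec only evaluates $D$, so $D$ need not be given by an arithmetic circuit. Consider polynomial-time generators that print a field $F_N$ with more than $N$ elements and a set $H_N\subseteq F_N^N$. Field elements are encoded by $c_2\lceil\log N\rceil$ bits, for a constant $c_2$ depending on the generator. Say that a *boolean* circuit escapes $H_N$ if it computes a nonzero polynomial $F_N^N\to F_N$ of degree at most $N$ that vanishes on $H_N$. For this notion our hypothesis is necessary as well as sufficient.

**Corollary 8.** *The following are equivalent:*

1. *$\mathcal E\not\subseteq\mathrm{BPTIME}(2^{\epsilon n})$ for some $\epsilon>0$.*
2. *For every $k$, some polynomial-time generator is weakly $k$-secure against low-degree polynomials given by boolean circuits.*

*Proof.* Assume the first statement, and repeat the proof of Theorem 2 with $\gamma=1$ and $K=\mathrm{GF}(2)$. Use the sampled boolean circuits as oracles; a call now costs time $N^{O(k)}$. Samples that do not compute low-degree polynomials do no harm, since the second assertion of Theorem 3 holds for every oracle.

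Now assume that the first statement fails, and consider any polynomial-time generator. Let $|H_N|\le N^d$ and $v=2d+1$. There are more than $N^d$ monomials in $x_1,\dots,x_v$ of degree at most $\sqrt N$ in each variable. Gaussian elimination therefore finds, in deterministic time $N^{O(1)}$, a nonzero linear combination $D_N$ of them that vanishes on $H_N$. Its degree is at most $N$ for large $N$.

The triples $(N,y,i)$, with $N$ in binary and $y\in F_N^v$, for which bit $i$ of $D_N(y)$ is $1$ have length $\Theta(\log N)$. They form a language in $\mathcal E$. By assumption it can be decided in probabilistic time $O(N^{1/4})$. Repeat this algorithm $O(\log N)$ times and fix its coins at random. In time $N^2$ this produces a boolean circuit that, with probability at least $1/2$, computes $D_N$ everywhere. This holds for all large $N$, so the generator is not weakly $2$-secure. □

Finally, Theorem 3 applies to one input at a time. For identity testing, it therefore gives worst-case derandomization from hardness on almost all inputs, without the depth bound required in [CT21].

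**Corollary 9.** *There is a constant $c'$ such that the following holds. Suppose that for some $\ell$, a length-preserving function $f$ is computable on one tape in time $N^{\ell^2}$, and every probabilistic algorithm running in time $N^{c'\ell}$ outputs $f(x)$ with probability at least $2/3$ for only finitely many $x$. Then $\mathrm{NZ}\in\mathcal P$.*

*Proof.* Let $M$ compute $f$, put $h=N^\ell$, and define $\mathcal F_N$ as above. Given a circuit $C$ of length $N$ and formal degree at most $N$, evaluate it on $\mathrm{Gen}(C,N,\ell,F)$ for all $F\in\mathcal F_N$, and accept if some value is nonzero. This takes polynomial time.

Suppose that the test errs on $C$. Run Rec twice for each $F$, with $C$ as both input and oracle, and take the first answer other than "?". This yields $f(C)$ with probability at least $3/4-o(1)$ in time $N^{O(\ell)}$. So for a suitable $c'$ the test errs on only finitely many circuits, and these can be handled by a table. □
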